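\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\numberwithin{assumption}{section}
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Revert Fees Extract the Full Surplus\\ under Regular Affiliated Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Full Surplus Extraction with Revert Fees}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Revert protection exempts failed blockchain transactions from fees. When searchers share a known value, it maximizes the symmetric equilibrium revenue of a priority fee auction. We show that private information can reverse this conclusion, and we find the optimal fee. Suppose that searchers have symmetric affiliated private values with a smooth positive density, and that a certain virtual value is positive and increasing. Then charging each failed transaction an explicit part of its own bid makes the auction optimal among all mechanisms: its unique symmetric equilibrium is efficient and leaves searchers no rent. The hypotheses hold when log-values are a common term, whose log-density has two bounded derivatives, plus log-concave noise of small scale $\sigma$. In that setting every ex post individually rational mechanism misses the full surplus by $\Omega(\sigma)$, while a constant penalty rate chosen without knowing the prior misses it by $O(\sigma^2)$. Zero rents are also attainable for a pure common value observed with small Gaussian noise.
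\end{abstract}

\section{Introduction and Background}

A sequencer that sells maximal extractable value (MEV) through priority fees must decide what to charge the searchers who lose. Under revert protection it charges them nothing. Zhu, Wan, Moallemi, Robinson and Bachu \cite{zhu} asked whether this serves the sequencer, and showed that it does when all searchers share one known value and transactions are free to process. What should a failed transaction pay when searchers have private information?

In this paper we answer the question for a regular class of symmetric affiliated values. A failed transaction should pay a positive fraction of its bid. With the right fraction, the priority fee auction collects the entire surplus, so no mechanism of any kind does better.

\subsection{Revert Fees and Private Information}

In the model of \cite{zhu}, searchers earn nothing under any penalty. A penalty therefore has no rent to capture, and it affects revenue only by discouraging entry. In practice searchers do keep a margin. Adadurov et al.\ \cite{adadurov} report that Ethereum arbitrageurs pay out about two thirds of what they extract, and argue that their values are affiliated because they all trade on the same state.

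Affiliation gives a revert fee a second role. A searcher earns rent because she can copy the bid of a lower type and gain more from winning. But a searcher with a high value also expects strong rivals, so she expects the copied bid to revert more often than the lower type does. A revert fee thus costs the imitator more than the type she imitates. We choose the fee so that the two effects cancel.

\subsection{Our Contributions}

All results concern risk-neutral, symmetric searchers who submit at most one bid each, and a sequencer for whom failed transactions are costless.
\begin{itemize}
\item \textbf{A revert fee is an optimal mechanism.} For affiliated private values with a smooth positive density and a positive, increasing virtual value, we give in closed form a fee that extracts the full surplus (Theorem~\ref{thm:full}). A searcher's payment depends only on her own bid and on whether she wins, and it lies between zero and her bid.
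\item \textbf{No other symmetric equilibrium exists.} This covers mixed and non-monotone strategies. It follows from a criterion for general fee schedules (Theorem~\ref{thm:eq}).
\item \textbf{A constant rate can be exactly optimal.} Suppose that each searcher can capture a random fraction, with log-concave logarithm, of a Pareto-tailed opportunity. If competition is strong enough and the base fee lies in the tail, the optimal mechanism is the auction of \cite{zhu} with an explicit penalty rate (Theorem~\ref{thm:pareto}).
\item \textbf{Revert protection has a first-order cost.} Let values be a common factor with a smooth heavy-tailed prior, perturbed in logs by log-concave noise of small scale $\sigma$. The full surplus can then be extracted. Every ex post individually rational mechanism misses it by $\Omega(\sigma)$, and a prior-independent constant rate misses it by $O(\sigma^2)$ (Theorem~\ref{thm:noise}).
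\item \textbf{Rents can also be removed under pure common values.} We prove this for the same priors and small Gaussian noise, without a uniqueness claim (Theorem~\ref{thm:common}).
\end{itemize}

\subsection{Literature Review}

Priority gas auctions were documented by Daian et al.\ \cite{daian}, and we take the auction with revert penalties from \cite{zhu}. Anchuri, Felten and Mamageishvili \cite{anchuri} model partial payments by losers with independent values. Adadurov et al.\ \cite{adadurov} compare standard formats numerically under affiliation.

Cr\'emer and McLean \cite{cm} showed that correlation allows full surplus extraction from finitely many types, through side bets on the reports of others. With a continuum of types, the general results give approximate extraction \cite{mmr,mr}, and exact extraction can fail \cite{lrs}. Brusco \cite{brusco} studies unique implementation with purpose-built mechanisms. Our construction is closest to that of Riordan and Sappington \cite{rs}, who remove a single agent's rent using an exogenous binary signal under curvature conditions. The idea of making each type's payoff tangent to zero comes from there. In our auction the signal is the outcome of the bid itself, so it changes when the agent deviates, and the payments must form a pay-your-bid auction. A related folk observation is that a flat entry fee takes all rent under an improper translation-invariant prior; see \cite{cp} for such models. Our priors are proper.

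Krishna and Morgan \cite{km}, building on Milgrom and Weber \cite{mw}, showed that the all-pay auction raises at least as much as the first-price auction under a condition that limits affiliation. Other forfeit rules are treated in \cite{forfeits}. For binary signals, Chi, Murto and V\"alim\"aki \cite{cmv} show that non-monotone all-pay equilibria leave no rent but misallocate under private values. McAdams \cite{mcadams} proves uniqueness in the symmetric affiliated first-price auction. We know of no earlier result in which a pay-your-bid auction with partial refunds is both efficient and rent-free on a continuum of affiliated types.

\section{Model}

\subsection{Auction Description}

One opportunity is contested by $N\ge2$ risk-neutral agents. Agent $i$ privately knows her value $S_i>0$. She either abstains, with payoff zero, or submits a total bid $b\ge g$, where $g>0$ is the base fee. The highest bid wins, with ties broken uniformly. The winner pays her bid, and a loser who bid $b$ pays the \emph{revert fee} $L(b)$.

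A \emph{schedule} is a pair $(g,L)$ in which $L$ is $C^1$, $0\le L(b)\le b$, and the \emph{refund} $R(b)=b-L(b)$ satisfies $R'>0$. The auction of \cite{zhu} has $L(b)=r_1g+r_2(b-g)$. We call the case $r_1=r_2=r$, in which $L(b)=rb$, a \emph{constant rate}. Full revert protection is $r=0$.

The sequencer receives all payments and incurs a cost $v_0>0$ if the opportunity is executed. Let $S_{\max}=\max_iS_i$. For any mechanism and equilibrium, define
\[
\mathsf{Shortfall}=\E[(S_{\max}-v_0)^+]-\E[\mathsf{Profit}].
\]
This is the expected efficiency loss plus the agents' expected payoffs. It is nonnegative whenever participation is voluntary.

\subsection{Values}

A density $f$ is \emph{affiliated} if $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$. Let $Y=\max_{j\ne1}S_j$ and $P(t|s)=\Prob(Y\le t\mid S_1=s)$.

\begin{assumption}\label{as:main}
The values have finite mean and a symmetric, positive, affiliated density on $(0,\infty)^N$. The conditional density of $(S_j)_{j\ne1}$ given $S_1=s$ is continuously differentiable in $s$ as an element of $L^1$. The function $P$ is $C^1$, with $\partial_tP>0$.
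\end{assumption}

This assumption is in force throughout. Define
\[
q(s)=P(s|s),\qquad \eta(s,t)=-\frac{\partial_sP(t|s)}{P(t|s)},\qquad \eta(s)=\eta(s,s).
\]
Thus $q(s)$ is the chance that type $s$ has the highest value. The quantity $\eta(s)$ measures how fast an agent becomes pessimistic about a fixed bid as her value rises. Where $\eta(s)>0$, define the \emph{virtual value}
\[
\varphi(s)=s-\frac1{\eta(s)}.
\]
We call the values \emph{regular} if, on $(0,\infty)$, we have $\eta>0$ and $\varphi$ is $C^1$ with $\varphi>0$ and $\varphi'>0$. Regularity requires substantial correlation, since independent values have $\eta=0$.

\paragraph{The Factor Model.} Our leading example is $S_i=Ve^{\sigma\xi_i}$, with $\sigma>0$ and $\E S_1<\infty$. Here $\log V$ has a bounded, continuous, positive density. The $\xi_i$ are i.i.d.\ and independent of $V$. They have cdf $K$ and a log-concave density $k$ whose support is $\mathbb{R}$ or $(-\infty,0]$. We write $F=K^{N-1}$. Appendix~\ref{app:prelim} verifies Assumption~\ref{as:main} for this model. Setting $\sigma=0$ gives the model of \cite{zhu}.

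\subsection{Strategy Spaces and Payoffs}

A strategy assigns to each value a probability distribution over abstention and bids. If type $s$ bids $b$ and wins with probability $W$, her payoff is
\[
(s-b)W-L(b)(1-W)=(s-R(b))W-L(b).
\]
In a \emph{symmetric equilibrium} all agents use one strategy, under which almost every type plays only best responses. Uniqueness is always understood up to null sets.

\section{Equilibrium}

Fix a schedule, and suppose $\eta>0$ on $[g,\infty)$. A \emph{candidate} consists of a cutoff $s_0\ge g$ and an increasing bijection $\beta:[s_0,\infty)\to[g,\infty)$ whose rent function
\[
U^*(s)=\big(s-R(\beta(s))\big)q(s)-L(\beta(s))
\]
satisfies
\begin{equation}\label{eq:env}
U^*(s_0)=0,\qquad {U^*}'(s)=q(s)\eta(s)\big(R(\beta(s))-\varphi(s)\big)\quad(s\ge s_0).
\end{equation}
These are the usual entry and envelope conditions.

\begin{theorem}\label{thm:eq}
Suppose that a candidate satisfies
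\begin{equation}\label{eq:cond}
\varphi(s)\le R(\beta(s))\ \text{ for } s\ge s_0,\qquad \varphi(s)<R(g)\ \text{ for } g\le s<s_0.
\end{equation}
Then abstaining below $s_0$ and bidding $\beta(s)$ at $s\ge s_0$ is the unique symmetric equilibrium.
\end{theorem}

The first part of \eqref{eq:cond} says that rents do not fall with the value. Uniqueness is delicate because best responses need not be monotone: a high type may bid low, or stay out, in order to avoid the fee. The proof first shows that any symmetric equilibrium gives every type at least $U^*$. Wherever equality holds, lower and higher types must bid on opposite sides of the candidate bid. The proof then shows that equality propagates upward from the cutoff.

\section{Implications for Sequencer Design}

\subsection{The Optimal Revert Fee}

By \eqref{eq:env}, rents stay at zero if each type is refunded exactly her virtual value. Our main result is that a schedule can achieve this.

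\begin{theorem}\label{thm:full}
Suppose that values are regular. For $s\ge v_0$, let
\[
\beta^*(s)=s-\frac{1-q(s)}{\eta(s)},\qquad \ell^*(s)=\frac{q(s)}{\eta(s)}.
\]
\begin{itemize}
\item The equations $g=\beta^*(v_0)$ and $L^*(\beta^*(s))=\ell^*(s)$ define a schedule, and $0<L^*(b)<b$ for all $b\ge g$.
\item In its unique symmetric equilibrium, types below $v_0$ abstain and type $s>v_0$ bids $\beta^*(s)$. Every type earns zero, and
\[
\E[\mathsf{Profit}]=\E[(S_{\max}-v_0)^+].
\]
The auction is therefore optimal among all mechanisms with voluntary participation.
\item If an equilibrium of any schedule has zero shortfall, then almost every type $s>v_0$ bids $\beta^*(s)$ and faces the revert fee $\ell^*(s)$.
\end{itemize}
\end{theorem}

The sequencer gives up no efficiency for this revenue. The opportunity is executed exactly when it is worth executing, and by the agent who values it most. The last item shows that full revert protection is strictly suboptimal at every base fee.

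\subsection{Constant Rates}

In one natural environment, the optimal fee has the form that priority ordering already uses.

\begin{theorem}\label{thm:pareto}
In the factor model, suppose that $\xi_i\le0$ and that the density of $V$ is proportional to $v^{-\alpha-1}$ on $[\underline v,\infty)$, where $\alpha>1$. Let $\tilde k$ be the probability density proportional to $k(\xi)e^{\alpha\sigma\xi}$, and set
\[
q=\int F\tilde k,\qquad h=\frac1{\sigma q}\int F'\tilde k,\qquad r^*=\frac{q}{q+h-1}.
\]
Assume $h>1$ and $\underline v\le(1-1/h)v_0$. For $0\le r\le r^*$, use the constant rate $r$ and the base fee $g=qv_0/(q+r(1-q))$. Then there is a unique symmetric equilibrium, it is efficient, and
\[
\mathsf{Shortfall}=\frac{1-r/r^*}{(h+\alpha)(1-r)+\alpha r/q}\;\E[S_{\max}\one\{S_{\max}>v_0\}].
\]
At $r=r^*$, type $s>v_0$ bids $(1-(1-q)/h)s$ and the shortfall is zero.
\end{theorem}

For example, let the fraction $S_i/V$ have cdf $x^\gamma$ on $[0,1]$. Then $q=(\gamma+\alpha)/(N\gamma+\alpha)$ and $h=(N-1)\gamma$. Take $N=\gamma=3$ and $\alpha=2$. Under full revert protection, searchers keep one eighth of the value they extract. At $r^*=1/12$ they bid $10/11$ of their values and keep nothing on average. The same trades take place in both cases.

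\subsection{The Cost of Revert Protection}

We next allow a general prior and take the noise to be small. Call the prior \emph{$B$-smooth} if $\E V<\infty$ and $\log V$ has density $e^{\lambda}$, where $\lambda$ is $C^2$ and $|\lambda'|,|\lambda''|\le B$. Log-logistic priors with finite mean are examples. Call an equilibrium of a mechanism \emph{ex post individually rational} if every realized payoff is almost surely nonnegative. This includes all equilibria under full revert protection, as well as truthful second-price and ascending auctions with any reserve. Let $\kappa=\int F'k>0$.

\begin{theorem}\label{thm:noise}
There are $\sigma_0,c,C>0$, depending only on $(N,k,B)$, such that the following hold in the factor model for all $\sigma\le\sigma_0$, all $B$-smooth priors and all $v_0>0$.
\begin{itemize}
\item Values are regular, and the fee of Theorem~\ref{thm:full} satisfies
\[
\left|\frac{L^*(b)}b-\frac{\sigma}{N^2\kappa}\right|\le C\sigma^2\qquad\text{for every bid } b.
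\]
\item There is a constant rate $r_\sigma$ within $C\sigma^2$ of $\sigma/(N^2\kappa)$, depending only on $(N,k,B,\sigma)$, for which the auction with $g=v_0$ has a unique symmetric equilibrium and
\[
\mathsf{Shortfall}\le C\sigma^2\,\E V.
\]
\item Every ex post individually rational equilibrium of every mechanism has
\[
\mathsf{Shortfall}\ge c\,\sigma\,\E[V\one\{V\ge2v_0\}].
\]
The symmetric equilibrium under full revert protection with $g=v_0$ has shortfall at most $C\sigma\,\E V$.
\end{itemize}
\end{theorem}

For a fixed prior, a constant rate therefore recovers all but an $O(\sigma)$ fraction of what revert protection leaves to searchers. Switching to a second-price or ascending format cannot do this. For standard Gaussian noise, $N\kappa$ is the expected maximum of $N$ standard normal variables, so three searchers call for a rate of about $0.39\,\sigma$.

\subsection{Discussion}

The optimal rate tends to zero with $\sigma$, in agreement with \cite{zhu}. Within the class of Theorem~\ref{thm:noise}, however, full revert protection is optimal only in that limit.

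The results have limits. We do not analyze asymmetric equilibria, or rates above those given here, so we make no claim that existing penalties are well chosen. Regularity can fail when high types become nearly sure of winning, as they do in the far tail of a jointly lognormal model. Finally, any cost of processing failed transactions or recording them on chain must be weighed against the gain in revenue.

\section{Extensions}

We now let the opportunity be worth $V$ to every agent, so that $S_i=Ve^{\sigma\xi_i}$ is only a signal.

\begin{theorem}\label{thm:common}
Let the prior be $B$-smooth and the $\xi_i$ standard normal. There are $\sigma_0,C>0$, depending only on $(N,B)$, with the following property. For every $\sigma\le\sigma_0$ and $s_0>0$, some schedule with $0<L(b)\le C\sigma b$ has a symmetric equilibrium in which types below $s_0$ abstain, bids are strictly increasing above $s_0$, and every type earns zero. In this equilibrium,
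\[
\E[\mathsf{Revenue}]=\E[V\one\{S_{\max}>s_0\}].
\]
\end{theorem}

With the right fee, the identity of \cite{zhu} between revenue and extracted value thus continues to hold when searchers only estimate the value.

\appendix
\section{Proofs}

\subsection{Preliminaries}\label{app:prelim}

We use two facts from \cite[Theorems 4 and 5]{mw}. Marginals of an affiliated density are affiliated. Under an affiliated density, the conditional expectation of a nondecreasing function, given one coordinate, is nondecreasing in that coordinate.

\begin{lemma}\label{lem:aff}
Let $G_2,\dots,G_N:(0,\infty)\to[0,1]$ be measurable and each constant on $(0,y]$. Then $H(s)=\E[\prod_{j\ge2}G_j(S_j)\mid S_1=s]$ satisfies
\[
H'(s)\ge-\eta(s,y)H(s)\qquad\text{for all } s.
\]
In particular, $\eta(s,t)$ is nonincreasing in $t$.
\end{lemma}

\begin{proof}
First let the $G_j$ be positive. Multiplying the density of the values by $\prod_jG_j(s_j)$ and normalizing preserves affiliation. Under the new density, $\Prob(Y\le y\mid S_1=s)$ is a positive constant times $P(y|s)/H(s)$. This ratio is therefore nonincreasing in $s$, and differentiating gives the claim. In general, apply this to $(G_j+\varepsilon)/(1+\varepsilon)$ and let $\varepsilon\to0$. For the last statement, take $G_j=\one_{(0,t]}$ with $t\ge y$. \qed
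\end{proof}

\paragraph{The Factor Model Satisfies Assumption~\ref{as:main}.} Work in logarithms. Let $\pi$ be the density of $\theta=\log V$, and let $k_\sigma$ be that of $\sigma\xi_i$. The joint density $\int\pi(\theta)\prod_ik_\sigma(x_i-\theta)\,d\theta$ is symmetric and positive. It is affiliated because log-concavity of $k$ makes the integrand affiliated.

As a function of $x_1$ with values in $L^1$, the joint density is the convolution of $k_\sigma$ with the bounded continuous map $\theta\mapsto\pi(\theta)\prod_{j\ge2}k_\sigma(x_j-\theta)$. Since $k_\sigma$ is integrable and has bounded variation, this convolution is $C^1$. So is its normalization, and hence $\partial_sP$ is continuous. Finally, $P(t|s)=\E[F((\log t-\theta)/\sigma)\mid S_1=s]$, and $F'$ is bounded, almost everywhere continuous, and positive on $(-\infty,0)$. Thus $\partial_tP$ is continuous and positive.

\subsection{Proof of Theorem~\ref{thm:eq}}

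Label the bid $\beta(t)$ by $t\ge s_0$, and write $p(t)=R(\beta(t))$ and $\ell(t)=L(\beta(t))$. Both functions are continuous, $p$ is strictly increasing, and $p\le\beta$. Set $U^*=0$ on $[g,s_0]$, and let ${U^*}'$ denote the right derivative. By \eqref{eq:env} and \eqref{eq:cond}, ${U^*}'$ is nonnegative and upper semicontinuous. In particular $U^*\ge0$, which gives $t\ge p(t)$. Moreover,
\begin{equation}\label{eq:margin}
t>p(t)\qquad\text{whenever } t>g.
\end{equation}
Indeed, $t=p(t)$ forces $U^*(t)=\ell(t)=0$ and ${U^*}'(t)=q(t)>0$. Since $U^*\ge0$, this requires $t=s_0$, and then $t=\beta(s_0)=g$.

Let $t\ge s_0$ and $\max\{g,p(t)\}\le z<t$. Let $H$ be as in Lemma~\ref{lem:aff}, with every $G_j=1$ on $(0,z]$. Then $H(z)\ge q(z)$, and $p(t)>\varphi(z)$ by \eqref{eq:cond}. The lemma gives
\begin{equation}\label{eq:up}
H(z)+(z-p(t))H'(z)\ge H(z)\eta(z)\big(p(t)-\varphi(z)\big)>{U^*}'(z).
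\end{equation}

\paragraph{Existence.} Against the candidate, type $s$ earns $u^*(s,t)=(s-p(t))P(t|s)-\ell(t)$ from bid $t$. Let $\Gamma(s,t)=U^*(s)-u^*(s,t)$, so that $\Gamma(t,t)=0$. By \eqref{eq:up} with $H=P(t|\cdot)$, the function $\Gamma(\cdot,t)$ is strictly decreasing on $[\max\{g,p(t)\},t]$. For $s>t$ we have $\eta(s,t)\ge\eta(s)$, and so
\begin{align*}
\partial_su^*(s,t)&\le P(t|s)\eta(s)\big(p(t)-\varphi(s)\big)\\
&<P(t|s)\eta(s)\big(p(s)-\varphi(s)\big)\le{U^*}'(s).
\end{align*}
Thus $\Gamma(\cdot,t)$ is strictly increasing on $[t,\infty)$, and
\begin{equation}\label{eq:gap}
\Gamma(s,t)>0\qquad\text{for } s\ge\max\{g,p(t)\},\ s\ne t.
\end{equation}
A type $s<\max\{g,p(t)\}$ has $s<\beta(t)$ and cannot profit from bid $t$. Hence the candidate is an equilibrium.

\paragraph{Uniqueness.} Fix any symmetric equilibrium. Let $T_i$ be the label of agent $i$'s bid, with $T_i=-\infty$ for abstention. Define
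\[
G(t|s)=\Prob(T_1\le t\mid S_1=s),\qquad W(t|s)=\E\Big[\prod_{j\ge2}G(t|S_j)\,\Big|\,S_1=s\Big].
\]
Identities for $G(t|\cdot)$ are meant almost everywhere. We say that $y\ge s_0$ \emph{separates} if $G(y|s)=\one\{s\le y\}$. It suffices to show that every $y\ge s_0$ separates.

\paragraph{Step 1: Ties and Optimal Pairs.} Suppose that some bid $t$ has positive probability. Since the density is positive, any type bidding $t$ ties for first place with positive probability. A type above $\beta(t)$ then gains by bidding slightly more, and a type below $\beta(t)$ gains by abstaining. This leaves only one type, a contradiction.

So bids have no atoms. It follows that $W$ and $\partial_sW$ are jointly continuous, and that bid $t$ gives type $s$ the payoff
\[
u(s,t)=(s-p(t))W(t|s)-\ell(t).
\]
Let $U(s)=\max\{0,\sup_tu(s,t)\}$. Only bids with $\beta(t)\le s$ can be profitable, so $U$ is locally Lipschitz and $U(g)=0$.

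Call $(s,t)$ an \emph{optimal pair} if $u(s,t)=U(s)$ and $\beta(t)\le s$. Optimal pairs form a closed set and satisfy $s\ge\max\{g,p(t)\}$. By symmetry and positivity of the density, almost every submitted bid wins with positive probability. Hence $(S_1,T_1)$ is almost surely an optimal pair when agent 1 bids. Put $D=U-U^*$ on $[g,\infty)$.

\paragraph{Step 2: $D$ Is Nonnegative.} Suppose that $y$ minimizes $D$ on $[g,y]$. We claim that
\begin{equation}\label{eq:below}
T_1\le y\quad\text{almost surely on }\{S_1<y\}.
\end{equation}
Otherwise, let $\bar t>y$ be the essential supremum of $T_1$ on this event. It is finite because bids do not exceed values. Choose optimal pairs $(x_n,t_n)\to(x,\bar t)$ with $x_n<y$.

Since $G(\bar t|\cdot)=1$ on $(0,y]$, inequality \eqref{eq:up} gives $\partial_su(z,\bar t)>{U^*}'(z)$ for $z\in[x,y]$. By compactness and semicontinuity, $\partial_su(z,t_n)>{U^*}'(z)$ on $[x_n,y]$ for large $n$. Therefore
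\[
D(y)\ge u(y,t_n)-U^*(y)>u(x_n,t_n)-U^*(x_n)=D(x_n).
\]
This contradicts the choice of $y$ and proves \eqref{eq:below}.

If such a $y$ is below $s_0$, then $D(y)=U(y)\ge0$. Otherwise type $y$ can bid $y$, and \eqref{eq:below} gives
\begin{equation}\label{eq:D}
D(y)\ge(y-p(y))\big(W(y|y)-q(y)\big)\ge0.
\end{equation}
The minimum of $D$ on any interval $[g,y']$ is attained at such a $y$. Hence $D\ge0$ everywhere, and \eqref{eq:below} holds at every zero of $D$. If a zero $y$ satisfies $y\ge s_0$ and $y>g$, then \eqref{eq:margin} and \eqref{eq:D} give $W(y|y)=q(y)$. Since the density is positive, such a zero separates.

\paragraph{Step 3: Distant Types Do Not Interfere.} Suppose that $G(\tau|s)=\one\{s\le y\}$, where $\tau\ge s_0$ and $g\le y\le\tau$. We claim the following.
\begin{itemize}
\item[(a)] For every $\varepsilon>0$ there is $\delta>0$ such that, almost surely, $T_1\le\tau+\delta$ implies $S_1\le\tau+\varepsilon$.
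\item[(b)] If $y<\tau$, then $\Prob(\tau<T_1\le\tau+\delta)=0$ for some $\delta>0$.
\end{itemize}
If $(s,\tau)$ is an optimal pair, then
\[
U^*(s)\le U(s)=(s-p(\tau))P(y|s)-\ell(\tau)\le u^*(s,\tau).
\]
By \eqref{eq:gap}, this forces $s=\tau$ and equality throughout. By \eqref{eq:margin}, that is impossible if $y<\tau$.

Choose $\tau'\in(\tau,\tau+\min\{\varepsilon,1\})$ so close to $\tau$ that $\Gamma(\tau+1,\tau')>2\omega$, where
\[
\omega=\max_{t,t'\in[\tau,\tau']}\big(|p(t)-p(t')|+|\ell(t)-\ell(t')|\big).
\]
By compactness there is $\delta\in(0,\tau'-\tau]$ such that every optimal pair with $t\in[\tau,\tau+\delta]$ and $s\le\tau+1$ has $s\le\tau'$. If $y<\tau$, we can choose $\delta$ so that there is no such pair at all. Both claims now follow if the events
\[
A_i=\{S_i>\tau+1,\ \tau<T_i\le\tau+\delta\}
\]
are null.

Let $Z$ be the event that $T_j\le\tau+\delta$ for all $j\ge2$ and that $A_j$ occurs for some $j\ge2$. Take an optimal pair $(s,t)$ with $s>\tau+1$ and $\tau<t\le\tau+\delta$. Given this type and bid, let $w_+$ be the probability that $Z$ occurs and agent 1 wins. Let $w_-$ be the probability that $Z$ occurs and she loses.

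A win outside $Z$ requires $Y\le\tau'$, so $W(t|s)\le P(\tau'|s)+w_+$. Hence
\[
(s-p(t))w_+\ge U(s)-u^*(s,\tau')-\omega\ge\Gamma(\tau+1,\tau')-\omega>\omega.
\]
On the other hand, $W(\tau+\delta|s)\ge W(t|s)+w_-$. Raising the bid to $\tau+\delta$ is unprofitable, so $(s-p(t))w_-\le\omega$. Thus $w_+>w_-$, and $\Prob(A_1)>0$ would imply
\[
\Prob(A_1\cap Z,\ 1\text{ wins})>\Prob(A_1\cap Z,\ 1\text{ loses}).
\]
But whenever all labels are at most $\tau+\delta$ and two or more of the $A_i$ occur, the agents concerned include at least as many losers as winners. Taking expectations and using symmetry gives the reverse weak inequality. So $\Prob(A_1)=0$.

\paragraph{Step 4: The Cutoff Separates.} If abstention is optimal for a type $y>s_0$, then $D(y)=0$. By Step 2, $y$ separates, so almost no higher type abstains. It follows that almost no type above $s_0$ abstains.

Let $y$ be the largest zero of $U$ in $[g,s_0]$. Types in $(y,s_0]$ do not abstain. Types below $y$ do, by \eqref{eq:below} and the absence of atoms. If $\tau\ge s_0$ is the lowest point in the support of the submitted labels, we therefore have $G(\tau|s)=\one\{s\le y\}$. Step 3(b) forces $y=\tau$, and so $y=\tau=s_0$. Hence $s_0$ separates and $D(s_0)=0$.

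\paragraph{Step 5: Local Monotonicity.} Let $\tau$ separate. We claim that, for small $\varepsilon,\delta\in(0,1)$, there are no optimal pairs $(x,t')$ and $(x',t)$ with
\[
\tau\le x<x'\le\tau+\varepsilon,\qquad\tau\le t\le\tau+\delta,\qquad t<t'.
\]
Given such pairs, write $\Delta$ for the value at $t'$ minus the value at $t$. Both bids lie in $[g,\tau+1]$, where $R'$ is bounded away from zero. So $|\Delta\ell|\le C_0\Delta p$, with $C_0$ independent of $\varepsilon$, $\delta$ and the pairs. The function
\[
\Delta u(z)=(z-p(t'))\Delta W(z)-W(t|z)\Delta p-\Delta\ell
\]
satisfies $\Delta u(x)\ge0\ge\Delta u(x')$. We obtain a contradiction by showing that its derivative is positive at each of its zeros $z\in[x,x']$.

Telescoping the product writes $\Delta W$ as a sum of $N-1$ functions covered by Lemma~\ref{lem:aff} with $y=\tau$. With $m=z-p(t')\ge0$, we get
\[
(\Delta u)'(z)\ge\big(1-m\,\eta(z,\tau)\big)\Delta W(z)-\partial_sW(t|z)\,\Delta p.
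\]
By \eqref{eq:cond} we have $(\tau-p(\tau))\eta(\tau)\le1$. Since $m\le z-p(\tau)$, it follows that $m\,\eta(z,\tau)\le1+o(1)$ as $\varepsilon\to0$, uniformly over the pairs. The first term is negative only if $m\,\eta(z,\tau)>1$. In that case $\Delta u(z)=0$ gives
\[
\Delta W(z)\le\eta(z,\tau)\,m\,\Delta W(z)\le\eta(z,\tau)(1+C_0)\Delta p.
\]
So the first term is at least $-o(1)\Delta p$. Since $W(\tau|\cdot)=P(\tau|\cdot)$, the second term is $(q(\tau)\eta(\tau)+o(1))\Delta p$ as $\varepsilon,\delta\to0$. This proves the claim.

\paragraph{Step 6: Continuation.} Let $\tau$ separate, with $D(\tau)=0$. Take $\varepsilon,\delta$ from Step 5, and shrink $\delta$ so that Step 3(a) holds. The support of the labels has no gap immediately above $\tau$, since Step 3(b) would fail at the upper end of such a gap. So the essential supremum $a$ of $S_1$ on $\{T_1\le\tau+\delta\}$ lies in $(\tau,\tau+\varepsilon]$.

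By Step 5, almost every $s\in(\tau,a)$ has an optimal pair $(s,t)$ with $\tau<t\le\tau+\delta$. By Steps 5 and 3(a), this bid beats almost exactly the types below $s$, so $W(t|\cdot)=P(s|\cdot)$. If $t>s$, then $U(s)\le u^*(s,t)<U^*(s)$, contradicting Step 2. Hence $t\le s$. Where $U$ is differentiable we have $U'(s)=\partial_su(s,t)$, and therefore
\[
D'(s)=q(s)\eta(s)\big(p(t)-p(s)\big)\le0.
\]
Since $D$ is nonnegative and locally Lipschitz, it vanishes on $[\tau,a]$.

By Step 4 this argument applies at $s_0$, and by Step 2 it applies at every larger zero of $D$. Continuity now gives $D=0$ on $[s_0,\infty)$. So every $y\ge s_0$ separates. \qed

\subsection{Proof of Theorem~\ref{thm:full}}

Write $d(s)=\partial_tP(t|s)|_{t=s}>0$, so that $q'=d-q\eta$. We have $\ell^*=q\,(s-\varphi)$ and $\beta^*=\varphi+\ell^*$. Differentiating gives
\[
{\beta^*}'=d/\eta+(1-q)\varphi'>0.
\]
By symmetry, for every $y$,
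\[
\E[q(S_1)\one\{S_1>y\}]=\Prob(S_{\max}>y)/N\ge\Prob(S_1>y)/N.
\]
Thus $\limsup_{s\to\infty}q(s)\ge1/N$, and $\beta^*(s)\ge q(s)s$ is unbounded.

It follows that $L^*$ is well defined and $C^1$ on $[g,\infty)$, where $0<g<v_0$. Its refund is $\varphi\circ(\beta^*)^{-1}$, which is positive and has positive derivative. This proves the first item.

The pair $(v_0,\beta^*)$ has $U^*=0$ and $R(\beta^*(s))=\varphi(s)$, so it satisfies \eqref{eq:env}. It satisfies \eqref{eq:cond} because $\varphi$ is strictly increasing. Theorem~\ref{thm:eq} gives the second item.

For the third item, zero shortfall requires an efficient allocation and a zero payoff for almost every type. So for almost every type $s>v_0$, almost every bid $b$ that she submits wins exactly when her value is highest, up to a null set. A type $z$ who copies this bid earns $(z-R(b))P(s|z)-L(b)$. This function of $z$ vanishes at $s$. It is nonpositive almost everywhere, hence everywhere, and so its derivative at $s$ is zero. These two equations give $R(b)=\varphi(s)$ and $L(b)=\ell^*(s)$. \qed

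\subsection{Proof of Theorem~\ref{thm:pareto}}

We first treat constant rates in general.

\begin{lemma}\label{lem:rate}
Let $r\in[0,1)$, $\rho=r/(1-r)$, $s_0>0$ and
\[
g=\frac{q(s_0)s_0}{q(s_0)+r(1-q(s_0))}.
\]
Suppose that, on $[g,\infty)$, we have $\eta>0$ and $\varphi$ is strictly increasing and unbounded. Suppose also that $M=q/\eta-\rho\varphi$ is nonnegative and nondecreasing on $[s_0,\infty)$. Then the constant rate $r$ has a unique symmetric equilibrium. It has cutoff $s_0$ and strictly increasing bids, and on $[s_0,\infty)$ its rent satisfies
\begin{equation}\label{eq:ode}
{U^*}'=\frac{q\eta}{q+\rho}(M-U^*),\qquad U^*(s_0)=0,\qquad0\le U^*\le M.
\end{equation}
\end{lemma}

\begin{proof}
Define $U^*$ by the initial value problem in \eqref{eq:ode}. Then $U^*(s)$ is a weighted average of $0$ and the values of $M$ on $[s_0,s]$, so $0\le U^*\le M$. Set $p=(qs-U^*)/(q+\rho)$ and $\beta=(1+\rho)p$. Then
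\[
\beta(s_0)=g,\qquad R(\beta)=p,\qquad L(\beta)=\rho p,\qquad U^*=(s-p)q-\rho p.
\]
Also $M-U^*=(q+\rho)(p-\varphi)$. This gives \eqref{eq:env} and $p\ge\varphi$. Hence \eqref{eq:cond} holds and $\beta$ is unbounded.

Differentiating $U^*=(s-p)q-\rho p$ and using \eqref{eq:env} gives $(q+\rho)p'=(s-p)d$, where $d(s)=\partial_tP(t|s)|_{t=s}$. For $s>s_0$, the margin $s-p=(\rho s+U^*)/(q+\rho)$ is positive: if $\rho=0$, then $M>0$ and so $U^*>0$. Thus $\beta$ is strictly increasing, and Theorem~\ref{thm:eq} applies. \qed
\end{proof}

In the setting of the theorem, a type $s\ge\underline v$ knows that $V\ge\underline v$. Her posterior density for $\xi_1$ is therefore $\tilde k$, and
\[
P(t|s)=\int F\big(\xi+\sigma^{-1}\log(t/s)\big)\tilde k(\xi)\,d\xi.
\]
Hence $q(s)=q$, $\eta(s)=h/s$ and $\varphi(s)=(1-1/h)s$. Also $M(s)=\mu s$, where $\mu=(q-\rho(h-1))/h$.

For $r\le r^*$ we have $\mu\ge0$ and $g\ge(1-(1-q)/h)v_0>\underline v$. So Lemma~\ref{lem:rate} applies with $s_0=v_0$. The equilibrium is efficient, and the shortfall equals the total rent.

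Put $\nu=qh/(q+\rho)$, $I=\int_{v_0}^\infty U^*(s)s^{-\alpha-1}ds$ and $J=\int_{v_0}^\infty s^{-\alpha}ds$. Integrating \eqref{eq:ode} against $s^{-\alpha}$ by parts gives $\alpha I=\nu(\mu J-I)$. The density of $S_1$ is proportional to $s^{-\alpha-1}$ above $\underline v$. The ratio of total rent to $\E[S_{\max}\one\{S_{\max}>v_0\}]$ is therefore
\[
\frac I{qJ}=\frac{\nu\mu}{q(\alpha+\nu)}=\frac{q-\rho(h-1)}{qh+\alpha(q+\rho)}=\frac{1-r/r^*}{(h+\alpha)(1-r)+\alpha r/q}.
\]
At $r=r^*$ we have $U^*=0$, and $\beta(s)=(1+\rho)qs/(q+\rho)=(1-(1-q)/h)s$. \qed

\subsection{Proof of Theorem~\ref{thm:noise}}

Let $x=\log s$. Write $O_1(\sigma^j)$ for a $C^1$ function of $x$ that is uniformly $O(\sigma^j)$ together with its derivative. All constants depend only on $(N,k,B)$. We use repeatedly that the derivative of $s\,a(\log s)$ in $s$ is $a+a'$.

\paragraph{Expansions.} For $|\psi(\xi)|=O(e^{\sigma|\xi|})$, define
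\[
\langle\psi\rangle(x)=\E[\psi(\xi_1)\mid\log S_1=x]=\frac{\int\psi kw}{\int kw},\qquad w=e^{\lambda(x-\sigma\xi)-\lambda(x)}.
\]
The weight $w$ satisfies
\[
|w-1|,\ |\partial_xw|\le B\sigma|\xi|e^{B\sigma|\xi|},\qquad|\partial_x^2w|\le(2B+4B^2)e^{B\sigma|\xi|}.
\]
A log-concave density has exponentially decaying tails. So for small $\sigma$ we have $\E S_1=O(\E V)$, the function $\langle\psi\rangle$ is $C^2$, and
\begin{equation}\label{eq:exp}
\langle\psi\rangle=\int\psi k+O_1(\sigma),\qquad\langle\psi\rangle''=O(1).
\end{equation}
Since $P(t|s)=\langle F(\cdot+(\log t-x)/\sigma)\rangle(x)$, we obtain
\[
q=\langle F\rangle=\frac1N+O_1(\sigma),\qquad\sigma s\,q\eta=\langle F'\rangle-\sigma\langle F\rangle'=\kappa+O_1(\sigma).
\]
Thus $\eta>0$. With $c_0=1/(N^2\kappa)$,
\[
\varphi=s\big(1+O_1(\sigma)\big),\qquad q/\eta=s\big(c_0\sigma+O_1(\sigma^2)\big).
\]
Hence values are regular and $\ell^*/\beta^*=c_0\sigma+O(\sigma^2)$. This is the first item.

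\paragraph{Constant Rates.} Uniformly over $\rho\in[0,c_0\sigma]$,
\[
M=s\big(c_0\sigma-\rho+O_1(\sigma^2)\big).
\]
Take $\rho=c_0\sigma-C_1\sigma^2$, with $C_1$ large and then $\sigma_0$ small. Then $M$ is positive, increasing and $O(\sigma^2)s$. Let $r_\sigma=\rho/(1+\rho)$.

Since $q\ge1/(2N)$, the intermediate value theorem gives $s_0\in[v_0,(1+2Nr_\sigma)v_0]$ for which the base fee in Lemma~\ref{lem:rate} equals $v_0$. By that lemma, the symmetric equilibrium is unique and the total rent is $O(\sigma^2)\E V$.

The log-density of $\log S_1$ is $B$-Lipschitz, so $\Prob(v_0<S_1\le s_0)=O(\sigma)\Prob(S_1>v_0)$. The efficiency loss is therefore at most
\[
N(s_0-v_0)\Prob(v_0<S_1\le s_0)=O(\sigma^2)\,v_0\Prob(S_1>v_0)=O(\sigma^2)\E V.
\]
This proves the second item. Lemma~\ref{lem:rate} with $\rho=0$ and $s_0=v_0$ gives the upper bound in the third.

\paragraph{The Lower Bound.} Fix an ex post individually rational equilibrium of any mechanism. Let $X_i(S)$ be the probability that agent $i$ wins. Type $s$ can imitate type $e^{-\sigma}s$. Since the density is positive, she then almost surely obtains at least $(1-e^{-\sigma})s$ when she wins, and at least $0$ when she loses. Agent $i$'s expected payoff is thus at least
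\[
(1-e^{-\sigma})\E[S_iX_i(e^{-\sigma}S_i,S_{-i})]=(e^\sigma-1)\E\Big[S_iX_i(S)\frac{k(\xi_i+1)}{k(\xi_i)}\Big],
\]
where the equality comes from shifting $\xi_i$ by one. Adding the efficiency loss gives
\[
\mathsf{Shortfall}\ge\E\Big[\Big(1-\sum_iX_i\Big)(S_{\max}-v_0)^++\sigma\sum_iX_iS_i\frac{k(\xi_i+1)}{k(\xi_i)}\Big].
\]
The integrand is nonnegative. Assume $e^{-3\sigma}\ge3/4$, and consider the event that $V\ge2v_0$ and every $\xi_i$ lies in $[-3,-2]$. On this event $S_i\ge3V/4$, $S_{\max}-v_0\ge V/4$, and the density ratios are bounded below by a positive constant. So the integrand is at least a constant times $\sigma V$ there. The bound follows because the $\xi_i$ are independent of $V$. \qed

\subsection{Proof of Theorem~\ref{thm:common}}

\paragraph{The Schedule.} Let $A(t|s)=\E[V\one\{Y\le t\}\mid S_1=s]$, and define
\[
p(t)=\frac{\partial_sA(t|s)}{\partial_sP(t|s)}\bigg|_{s=t},\qquad\ell(t)=A(t|t)-p(t)q(t),\qquad\beta=p+\ell.
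\]
We have $A(t|s)=s\langle e^{-\sigma\xi}F(\xi+(\log t-x)/\sigma)\rangle(x)$. At $t=s$, the estimates \eqref{eq:exp} give $A=s(1/N+O_1(\sigma))$ and
\[
-\sigma\,\partial_sA=\langle e^{-\sigma\xi}F'\rangle-\sigma\langle e^{-\sigma\xi}F\rangle-\sigma\langle e^{-\sigma\xi}F\rangle'=\kappa+O_1(\sigma).
\]
We showed above that $-\sigma s\,\partial_sP=\kappa+O_1(\sigma)$ at $t=s$. Hence $p(s)=s(1+O_1(\sigma))$ and $\ell(s)=s\,O_1(\sigma)$. For small $\sigma$, both $p$ and $\beta$ are positive and unbounded, with positive derivative. So $g=\beta(s_0)$ and $L=\ell\circ\beta^{-1}$ form a schedule with $L(b)\le C\sigma b$, provided that $\ell>0$. We verify this below.

\paragraph{Incentives.} The argument is a sign-change comparison of a kind standard in total positivity \cite{karlin}. Suppose that the rivals follow the proposed strategy, and fix $t\ge s_0$. With $\theta=\log V$, bid $\beta(t)$ gives type $s$ the payoff $u(s,t)=\E[m(\theta)\mid S_1=s]$, where
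\[
m(\theta)=(e^\theta-p(t))\,F\big((\log t-\theta)/\sigma\big)-\ell(t).
\]
The first term of $m$ is strictly increasing where it is nonpositive, and strictly log-concave where it is positive. So $m$ has at most two zeros, and $\{m>0\}$ is an interval.

Write $\E_t$ for the posterior expectation of type $t$. Under Gaussian noise, the posterior of type $s$ is that of type $t$ reweighted by $e^{a\theta}$, where $a=\log(s/t)/\sigma^2$. By construction $u(t,t)=\partial_su(t,t)=0$, which means that
\begin{equation}\label{eq:moments}
\E_t[m(\theta)]=\E_t[\theta\,m(\theta)]=0.
\end{equation}
The function $m$ must therefore change sign. If it did so only once, at $\theta_1$, then $\E_t[(\theta-\theta_1)m(\theta)]$ would be nonzero. So $m$ is positive on a bounded interval $(\theta_1,\theta_2)$ and negative outside its closure. The first term of $m$ is positive for large $\theta$, and hence $\ell(t)>0$.

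Let $\chi$ be the affine function that agrees with $e^{a\theta}$ at $\theta_1$ and $\theta_2$. By convexity, $m(\theta)(e^{a\theta}-\chi(\theta))\le0$ for all $\theta$. Together with \eqref{eq:moments}, this gives $\E_t[m(\theta)e^{a\theta}]\le0$. Thus $u(s,t)\le0$ for every $s>0$.

No type can earn a positive payoff from any bid, and each type earns zero from her prescribed action. The strategy is therefore an equilibrium, and expected revenue equals the expected value extracted. \qed

\end{document}
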